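\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poisson}}
\allowdisplaybreaks

\title{Removing Barrier Effect Bias from the Network Scale-Up Method:\\ Minimax Rates on Assortative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assortative mixing biases the standard network scale-up estimators. We show that it also supplies enough structure to remove the bias, on average over the groups in a survey, using the usual responses alone. We allow any bounded link probability that is a constant baseline plus a positive semidefinite kernel, with no limit on the number of blocks or the latent dimension. We assume independent respondents, Poisson counts, disjoint groups whose expected counts are known up to a constant factor, and that the groups together overrepresent no type of person by more than a constant factor. With $n$ respondents, $k$ probe groups and about $m\le1$ contacts per respondent in each group, the minimax mean relative error in recovering each group's size from the sizes of the others has order
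$\min\{1,\;k^{-1/2}+(nm)^{-1/4}+(nkm^2)^{-1/8}\}$.
The upper bound comes from a closed-form estimator based on the square root of the co-occurrence matrix of the responses. For a single specified group we give a confidence interval that is valid throughout the model, and we bound its width from above and below in terms of how well the probe groups match that group.
\end{abstract}

\section{Introduction}

Public health agencies often need the size of a group whose members cannot be listed or would rather not identify themselves. The network scale-up method (NSUM) estimates such a size from a sample of the general population \citep{Bernard1991,Killworth1998}. Each respondent reports how many people they know in the hard-to-reach group and in several probe groups of known size. These counts are called aggregated relational data (ARD). If all pairs of people are equally likely to be acquainted, the expected counts are proportional to the group sizes. Departures from such random mixing, called barrier effects, break the proportionality.

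\citet{Kunke2023} asked which simple estimator is least harmed by barrier effects. Using a two-block model and the Facebook 100 networks, they found that an average of ratios often beats the customary ratio of averages under assortativity. Both estimators remain biased, and they left open how far the bias can be characterized and corrected. Behind their comparison lies a broader question: if the network is assortative but otherwise unknown, how accurate can \emph{any} estimator be?

In this paper we answer that question up to constants. We call a network assortative when its link probability is a constant baseline plus a bounded positive semidefinite term. Responses follow a Poisson model, the groups are disjoint with roughly known expected counts, and the pooled groups have bounded density relative to the population. Under these conditions we prove three results.

First, we find the minimax leave-one-out relative error, averaged over groups, when the groups have a common nominal count $m\le1$ per respondent. It has order
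\[
k^{-1/2}+(nm)^{-1/4}+(nkm^2)^{-1/8},
\]
capped at one, for $n$ respondents and $k$ probe groups. In particular, the average bias can be removed uniformly over the class as $n$ and $k$ grow. The network may have far more blocks than there are probe groups, and no group needs to be representative or to resemble another. Second, for one specified group, we give a confidence interval that is valid whether or not the probes match that group. Its worst-case expected width is of optimal order at every level of mismatch, for a fixed bound on the matching coefficients. Third, we exhibit a four-block network on which all of the usual two-step estimators are inconsistent, while a variant of our estimator converges at rate $n^{-1/2}$.

The main idea is as follows. Knowing someone in each of two groups is a path of length two between them, so second moments of ARD measure the square of the link kernel. Assortativity says that group sizes are controlled by the kernel itself. A matrix square root converts the first kind of information into the second.

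Section \ref{sec:estimators} reviews existing estimators and defines ours. Section \ref{sec:framework} sets out the model, Section \ref{sec:results} states the main results, and Section \ref{sec:example} gives the four-block example. Section \ref{sec:discussion} discusses limitations. All proofs are in the appendices.

\section{Two-step and square-root NSUM estimators}
\label{sec:estimators}

Label the hard-to-reach group $H$ by $j=0$ and the probe groups by $j=1,\dots,k$, and put $q=k+1$. Let $r_j$ be the prevalence of group $j$ in a population of size $N$, and let $Y_{ij}$ be the number of its members known to respondent $i$. The simple estimators first estimate degrees and then prevalence, each time by a ratio of averages (R) or an average of ratios (A):
\[
\hat D_{i,\mathrm R}=\frac{\sum_{j\ge1}Y_{ij}}{\sum_{j\ge1}r_j},\quad
\hat D_{i,\mathrm A}=\frac1k\sum_{j\ge1}\frac{Y_{ij}}{r_j},\qquad
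\hat r_{\mathrm R}=\frac{\sum_iY_{i0}}{\sum_i\hat D_i},\quad
\hat r_{\mathrm A}=\frac1n\sum_i\frac{Y_{i0}}{\hat D_i}.
\]
The four combinations are the RR, RA, AR and AA estimators of \citet{Kunke2023}. We call any function of the pairs $(Y_{i0},\hat D_i)$ and the probe sizes a \textbf{two-step estimator}.

\citet{Feehan2016} express the bias of RR through the degree ratio, and their generalized estimator avoids it by also sampling from $H$. Two methods that use ordinary ARD are the closest to ours. \citet{Laga2023degree} regress the leave-one-out errors of the probes on a slope relating responses to estimated degrees. They justify this approximately, in a model where the barrier effect is a group-specific multiple of one function of the respondent's degree. \citet{Laga2023correlated} rescale each group using the probes most correlated with it in a Bayesian model. The idea that correlated responses indicate shared bias is theirs. To our knowledge, neither method has an error bound over a nonparametric class of networks.

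On the theoretical side, \citet{Diaz2025} show that degrees and hidden-contact counts can leave a multiplicative error of order $\sqrt N$ on adversarial graphs, and they bound the errors of the R and A prevalence estimators when contacts are chosen uniformly. \citet{Breza2023} and \citet{Davison2026} study recovery of network structure from ARD. The latter show that recovering a block matrix from mean responses takes at least as many questions as blocks. We estimate group sizes without recovering the network.

Our estimators use nominal counts $m_j>0$, which are rough advance guesses of $E(Y_{ij})$, and weights $\pi_j\in(0,1/2]$ summing to one. Put $m=\min(1,m_0,\dots,m_k)$, $\pi_*=\max_j\pi_j$ and $\omega_j=\sqrt{\pi_j}/m_j$. The $q\times q$ \textbf{co-occurrence matrix} is
\[
\hat G_{jl}=\frac{\omega_j\omega_l}{n}\sum_{i=1}^nY_{ij}\big(Y_{il}-1\{j=l\}\big).
\]
Let $|\hat G|=(\hat G^2)^{1/2}$, and define
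\[
S=|\hat G|+\eta I,\qquad M=S^{1/2},\qquad \Delta=\mathrm{diag}\Big(M_{jj}+\frac{\tr M}{q}\Big).
\]
Unless stated otherwise, $\eta$ equals
\[
\eta_n=\frac1{nm}+\frac1m\sqrt{\frac{\pi_*}{n}}.
\]
For a positive definite matrix $P$, predict $r_j$ from the other prevalences by
\begin{equation}
\hat r_j[P]=-\sum_{l\ne j}\frac{(P^{-1})_{jl}\,\omega_l}{(P^{-1})_{jj}\,\omega_j}\;r_l.
\label{eq:est}
\end{equation}
This is the leave-one-out kriging formula \citep{Dubrule1983}; our contribution is the choice of $P$. The \textbf{square-root (SR) estimator} is $\hat r_j[M+\Delta]$ with $\pi_j=1/q$. It needs one eigendecomposition and one matrix inversion. It never divides by an estimated degree, so respondents who know nobody in the probe groups need no special treatment.

\section{A framework for assortative barrier effects}
\label{sec:framework}

Each person has an unobserved type in a probability space $(\mathcal X,\mu)$. People of types $x$ and $x'$ are linked with probability $pW(x,x')$. The groups are disjoint, and the types in group $j$ have density $g_j$ with respect to $\mu$. Write $(Wg)(x)=\int W(x,x')g(x')\,d\mu(x')$. Respondents are independent, with types $X_i\sim\mu$, and given $X_i$ their responses are independent with
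\begin{equation}
Y_{ij}\mid X_i\sim\Poi\big(Np\,r_j\,(Wg_j)(X_i)\big).
\label{eq:model}
\end{equation}
This is the large-population form of the independent-link model. Poisson models of this kind are standard for ARD \citep{Zheng2006,McCormick2015}. We fix $a,b>1$ and make three assumptions.

\begin{itemize}
\item[(A1)] \textbf{Assortativity.} $W(x,x')=1+\langle\phi(x),\phi(x')\rangle\ge0$ for a measurable map $\phi$ into a separable Hilbert space, and $W(x,x)\le a$.
\item[(A2)] \textbf{Rough scale.} $\theta_j:=Np\,r_j/m_j$ lies in $[1/b,b]$ for every $j$.
\item[(A3)] \textbf{Pooled overlap.} $\sum_j\pi_jg_j(x)\le b$ for every $x$.
\end{itemize}

Let $\mathcal M$ be the class of all such models, for given nominal counts and weights. The type space, $\mu$, $W$, $p$ and the densities $g_j$ are all unknown.

In (A1), $p$ is a baseline chance of acquaintance and $a$ measures the strength of assortativity. The assortative model of \citet{Kunke2023}, with $p_{HH}=p_{LL}=ap_{HL}$, satisfies (A1) with the same $a$. So does every block model with a positive definite link matrix $\Pi$, for some $a$, on taking $p=1/(\mathbf 1^\top\Pi^{-1}\mathbf 1)$. Other examples are overlapping foci \citep{Feld1981} and latent distance models with a positive definite kernel, each added to a baseline. Expected degrees may differ across types and across groups.

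Assumption (A2) only fixes the scale of each column of the data. For example, if $W\ge1$, it holds with $b=2a$ whenever the $m_j$ are means from an independent pilot sample that are within a factor of two of $E(Y_{ij})$. Assumption (A3) is a one-sided, constant-factor relaxation of the usual advice that groups be collectively representative \citep{McCormick2010}, applied to all $q$ groups. With equal weights, one group can be confined to a fraction $1/(bq)$ of the population.

We measure accuracy as NSUM validation studies do, by treating each group in turn as unknown. For estimators $\hat r_j$ that use all responses and the prevalences $(r_l)_{l\ne j}$, define
\[
\mathcal R(\hat r)=\frac1q\sum_{j=0}^kE\left|\frac{\hat r_j}{r_j}-1\right|,
\qquad \mathcal R^*=\inf_{\hat r}\,\sup_{\mathcal M}\mathcal R(\hat r).
\]
Throughout, $c$ and $C$ are positive constants that depend only on $a$ and $b$.

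\section{Analytical results on estimator error}
\label{sec:results}

We begin with the best achievable average error.

\begin{theorem}
\label{thm:main}
Consider model \eqref{eq:model} under (A1)--(A3) with $\pi_j=1/q$. For $n,k\ge1$ put
\[
\psi=k^{-1/2}+(nm)^{-1/4}+(nkm^2)^{-1/8}.
\]
\begin{enumerate}
\item[(i)] The SR estimator, which does not use $a$ or $b$, has $\mathcal R\le C\psi$ throughout $\mathcal M$.
\item[(ii)] If $m_0=\dots=m_k\le1$, then $c\min(1,\psi)\le\mathcal R^*\le C\min(1,\psi)$.
\item[(iii)] If $a\ge2$, then $\lim_{n\to\infty}\mathcal R^*$ equals $\min(1,\sqrt{a/k})$ up to factors depending only on $b$.
\end{enumerate}
\end{theorem}

Each term of $\psi$ corresponds to a resource: the number $k$ of known sizes, the number $nm$ of reported contacts in a group, and the number $nkm^2$ of pairs formed by such a contact and another contact of the same respondent. All three matter. When $m=1$, the rate is $k^{-1/2}$ for $k\le n^{1/3}$, then $(nk)^{-1/8}$ for $n^{1/3}\le k\le n$, and $n^{-1/4}$ for $k\ge n$. Part (iii) says that the number of probes needed is set by the strength of assortativity, whatever the number of blocks.

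The theorem makes no assumption on how the groups were chosen. If the nominal counts are equal and the pairs $(r_j,g_j)$ are random and exchangeable, symmetry turns (i) into the same bound for $H$ itself.

The upper bound rests on two inequalities. Let $G=E(\hat G)$, and let $t_j=Np\,\omega_jr_j$ be the rescaled sizes. Then
\begin{equation}
tt^\top\preceq b^{3/2}G^{1/2},\qquad \tr G^{1/2}\le ab,
\label{eq:key}
\end{equation}
where $\preceq$ is the positive semidefinite order. Thus the vector of sizes lies in an ellipsoid that the survey can estimate, and the squared axes of that ellipsoid have a bounded sum however large $k$ is. Most coordinates of such a vector can be predicted well from the others.

Neither structural assumption can simply be dropped.

\begin{proposition}
\label{prop:needed}
Let $\pi_j=1/q$. Suppose that (A1) is replaced by the condition that $W$ is positive semidefinite with $1\le W\le a$, or that (A3) is removed. In either case $\mathcal R^*\ge c$ for all $n$ and $k$.
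\end{proposition}

In the first counterexample, some groups have proportionally fewer ties of every kind, which looks the same as having fewer members. The next result shows that group-specific factors of this sort cost the SR estimator no more than a multiple of their spread. It also covers dissortative mixing.

\begin{proposition}
\label{prop:robust}
Assume (A2) and (A3) with $\pi_j=1/q$.
\begin{enumerate}
\item[(i)] Assume (A1), but let the mean in \eqref{eq:model} be multiplied by an unknown $f_j\in[1/b,b]$, for example because of imperfect visibility. With $\bar f=q^{-1}\sum_jf_j$, the SR estimator has
$\mathcal R\le C\psi+C\{q^{-1}\sum_j(f_j/\bar f-1)^2\}^{1/2}$.
\item[(ii)] Replace (A1) by $W(x,x')=1-\langle\phi(x),\phi(x')\rangle\ge0$ with $\iint W\,d\mu\,d\mu\ge1/a$. Then the SR estimator still has $\mathcal R\le C\psi$.
\end{enumerate}
\end{proposition}

A stigmatized group may be atypical, so we also want a guarantee for $H$ alone. For $\Gamma\ge1$, measure the mismatch between $H$ and the probes by
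\[
\delta_\Gamma=\min\Big\{\Big\|Wg_0-\sum_{j\ge1}\beta_jWg_j\Big\|_{L^2(\mu)}:\ k\sum_{j\ge1}\beta_j^2\le\Gamma^2\Big\}.
\]
This resembles the fit of a synthetic control \citep{Abadie2010}. The coefficients may be negative, so $H$ can be matched exactly even if its mean degree is below that of every probe. Call a pair $(\hat r_0,\hat h)$ with $\hat h\ge0$ \textbf{valid} at level $1-\alpha$ if $\Pr(|\hat r_0/r_0-1|\le\hat h)\ge1-\alpha$ for every model in $\mathcal M$. When $\hat h<1$, the corresponding interval is $[\hat r_0/(1+\hat h),\ \hat r_0/(1-\hat h)]$.

\begin{theorem}
\label{thm:ci}
Consider model \eqref{eq:model} under (A1)--(A3) with $\pi_0=1/2$ and $\pi_j=1/(2k)$ for $j\ge1$. Put
\[
\hat r_0=\hat r_0[M],\qquad \hat h^2=\frac{10\,a^{3/2}b^5}{\alpha\,(M^{-1})_{00}}.
\]
\begin{enumerate}
\item[(i)] This pair is valid at level $1-\alpha$, and in every model of $\mathcal M$
\[
E(\hat h)\le\frac{C}{\sqrt\alpha}\,\inf_{\Gamma\ge1}\Big\{\sqrt{\Gamma\delta_\Gamma}+\Gamma\,(nm^2)^{-1/8}\Big\}.
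\]
\item[(ii)] Let $m_0=\dots=m_k\le1$, $\alpha\le1/4$ and $\delta\ge0$. Every valid pair has
$E(\hat h)\ge c\min\{1,\sqrt\delta+(nm^2)^{-1/8}\}$ in some model of $\mathcal M$ with $\delta_1\le\delta$.
\end{enumerate}
\end{theorem}

The interval needs $a$ and $b$, but not the mismatch: poorly chosen probes widen it without reducing its coverage below $1-\alpha$. Since $\delta_\Gamma\le\delta_1$, the two parts give the same order over the models with $\delta_\Gamma\le\delta$, for fixed $\Gamma$ and $\alpha$, whenever that order is at most one.

\section{A four-block example}
\label{sec:example}

The slow rates above are worst cases, attained on networks that change with $n$. On a fixed network that the probes span, removing the bias costs nothing in rate. It does require information that two-step estimators discard.

\begin{theorem}
\label{thm:fixed}
Let $\pi_j=1/q$.
\begin{enumerate}
\item[(i)] Fix a model in $\mathcal M$ in which $Wg_0$ is a linear combination of $Wg_1,\dots,Wg_k$. Then $\hat r_0[S]/r_0-1=O_P(n^{-1/2})$.
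\item[(ii)] Let $k$ be even and the nominal counts equal. There are two models as in (i), sharing one four-block network and one set of probes with $k^{-1}\sum_{j\ge1}g_j=1$, such that for every $n$, every two-step estimator has $E|\hat r_0/r_0-1|\ge c$ in at least one of them.
\end{enumerate}
\end{theorem}

The condition in (i) holds for every $H$ in a positive definite block model whose probe densities span all functions of the block.

The blocks in (ii) are the combinations of two binary traits. The first trait affects how many people a person knows, and the second affects whom they know but not how many. In one model $H$ is smaller and better connected, and in the other it is larger and less well connected. The responses differ only in whether reports about $H$ rise or fall with the second trait. Individual probe responses carry information about that trait, but it cancels when they are pooled into a degree estimate. The conclusion therefore covers RR, RA, AR and AA under every rule for handling zero degree estimates.

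\section{Discussion}
\label{sec:discussion}

Under (A1)--(A3), barrier effects impose no fixed floor on the average error of the NSUM as the numbers of respondents and probes grow. The needed information is already collected, in the pattern of which groups are reported by the same respondents. The results also bear on survey design. A representative pool of probes does not make two-step estimators consistent, whereas probes that differ from one another can match an unusual group.

Several limitations remain. The baseline in (A1) is a substantive assumption, as Proposition \ref{prop:needed} shows. Theorem \ref{thm:main} controls an average over groups, and for a poorly matched $H$ the interval of Theorem \ref{thm:ci} may be wide. If a rare $H$ forms a block of its own, (A3) forces $b\ge\pi_0/r_0$. We have treated respondents as independent and groups as disjoint, and we have not determined the finite-sample minimax rate when the expected counts grow without bound. Finally, our constants are conservative and we have not evaluated the estimators on data. Whether SR improves on RA with the twenty or thirty probes of a typical survey is an empirical question.

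\appendix
\appendixpage

Appendix \ref{app:gram} proves \eqref{eq:key} and transfers it to the estimated matrix. Appendix \ref{app:upper} derives the upper bounds. Appendix \ref{app:families} constructs two families of block models, from which Appendix \ref{app:lower} derives the lower bounds.

\section{Derivations for the co-occurrence matrix}
\label{app:gram}

We use two standard facts \citep{Bhatia1997}. The square root is operator monotone: $0\preceq U\preceq V$ implies $U^{1/2}\preceq V^{1/2}$. The trace norm of a product is at most the product of the Hilbert--Schmidt norms. Any random symmetric matrix $Z$ has $(EZ)^2\preceq E(Z^2)$, so the first fact gives
\begin{equation}
Z\succeq0\ \text{ and }\ E(Z^2)\preceq V\quad\Longrightarrow\quad E(Z)\preceq V^{1/2}.
\label{eq:jensen}
\end{equation}

Put $y_j=\theta_jWg_j$ and $B=ab$. By (A1), $0\le W\le a$, so $0\le y_j\le B$. Given $X_i$, the count $Y_{ij}$ has mean $m_jy_j(X_i)$. Define $F:\mathbb R^q\to L^2(\mu)$ by $Fv=\sum_jv_j\sqrt{\pi_j}\,\theta_jg_j$. Since $t_j=\sqrt{\pi_j}\,\theta_j$, we have $t^\top v=\int Fv\,d\mu$. The Poisson factorial moments give $G_{jl}=\sqrt{\pi_j\pi_l}\int y_jy_l\,d\mu$, that is, $G=F^*W^2F$. Write $G_\eta=G+\eta I$.

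\begin{lemma}
\label{lem:key}
Under (A1)--(A3), the inequalities \eqref{eq:key} hold. Hence $t^\top G_\eta^{-1/2}t\le b^{3/2}$ and $\tr G_\eta^{1/2}\le ab+q\sqrt\eta$ for all $\eta>0$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, (A2) and (A3),
\[
\|Fv\|^2\le\int\Big(\sum_jv_j^2\theta_j^2g_j\Big)\Big(\sum_j\pi_jg_j\Big)d\mu\le b^3|v|^2 .
\]
Let $K=F^*WF$. Then $K^2=F^*W(FF^*)WF\preceq b^3G$, so
\begin{equation}
|K|\preceq b^{3/2}G^{1/2}.
\label{eq:K}
\end{equation}
By (A1), $v^\top Kv=(t^\top v)^2+\|\int\phi\,Fv\,d\mu\|^2$. Thus $tt^\top\preceq K=|K|$, which proves the first inequality.

Define $\Phi g=\int(1,\phi(x))\,g(x)\,d\mu(x)$, so that $W=\Phi^*\Phi$. We have $\|\Phi\|_{\rm HS}^2=\int W(x,x)\,d\mu\le a$ and $\|\Phi F\|_{\rm HS}^2=\sum_j\pi_j\theta_j^2\|\Phi g_j\|^2\le ab^2$. Now $\tr G^{1/2}$ is the trace norm of $WF=\Phi^*(\Phi F)$, so it is at most $ab$. The last two claims follow from $G^{1/2}\preceq G_\eta^{1/2}\preceq G^{1/2}+\sqrt\eta\,I$.
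\end{proof}

\begin{lemma}
\label{lem:var}
$E\{(\hat G-G)^2\}\preceq4B^3\eta_n(G+\eta_nI)$.
\end{lemma}

\begin{proof}
The matrix $\hat G$ is the mean of $n$ independent copies of the matrix $U$ with entries $U_{jl}=\omega_j\omega_lY_j(Y_l-1\{j=l\})$. Hence the left side is at most $E(U^2)/n$. Fix $v$ and put $\ell(Y)=\sum_l\omega_lv_lY_l$. Then $(Uv)_j=\omega_jY_j\,\ell(Y-e_j)$, where $e_j$ is the $j$th unit vector.

Condition on the type $X$ and let $\lambda_j=m_jy_j(X)$. Two applications of the Poisson identity $E\{Y_j\varphi(Y)\}=\lambda_jE\{\varphi(Y+e_j)\}$ give
\begin{align*}
E\{(Uv)_j^2\mid X\}&=\omega_j^2\lambda_jE\{\ell(Y)^2\mid X\}+\omega_j^2\lambda_j^2E\{(\ell(Y)+\omega_jv_j)^2\mid X\}\\
&\le\frac{3B^2\pi_j}{m}E\{\ell(Y)^2\mid X\}+\frac{2B^2\pi_j^2v_j^2}{m^2}.
\end{align*}
Also $E\{\ell(Y)^2\}=v^\top Gv+\sum_j\omega_j^2v_j^2E(\lambda_j)\le v^\top Gv+B\pi_*|v|^2/m$. Summing over $j$ and using $\pi_*\le1/2$,
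\[
\frac1nE|Uv|^2\le\frac{3B^2}{nm}\,v^\top Gv+\frac{4B^3\pi_*}{nm^2}\,|v|^2 .
\]
Finally, $1/(nm)\le\eta_n$ and $\pi_*/(nm^2)\le\eta_n^2$.
\end{proof}

The next lemma uses second moments only. It avoids bounding the operator norm of $\hat G-G$, and this keeps logarithms out of the rates even for very sparse counts.

\begin{lemma}
\label{lem:transfer}
Suppose that $E(\hat G)=G\succeq0$ and $E\{(\hat G-G)^2\}\preceq L\eta\,G_\eta$, with $L\ge1$. Then
\[
E(S)\preceq2L\,G_\eta,\qquad E(M)\preceq\sqrt{2L}\;G_\eta^{1/2},\qquad E(M^{-1})\preceq\sqrt{6L}\;G_\eta^{-1/2}.
\]
\end{lemma}

\begin{proof}
We have $E(\hat G^2)\preceq G^2+L\eta G_\eta\preceq LG_\eta^2$. By \eqref{eq:jensen}, $E|\hat G|\preceq\sqrt L\,G_\eta$, which gives the first claim. A second use of \eqref{eq:jensen} gives the second.

For the third, write any fixed vector as $u=G_\eta v=(\hat G+\eta I)v-(\hat G-G)v$. Diagonalizing $\hat G$ shows that $(\hat G+\eta I)S^{-1}(\hat G+\eta I)\preceq S$ and $S^{-1}\preceq\eta^{-1}I$. Therefore
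\[
E(u^\top S^{-1}u)\le2\,v^\top E(S)\,v+\frac2\eta\,E|(\hat G-G)v|^2\le6L\,v^\top G_\eta v=6L\,u^\top G_\eta^{-1}u.
\]
So $E(S^{-1})\preceq6L\,G_\eta^{-1}$, and we apply \eqref{eq:jensen} to $Z=M^{-1}$.
\end{proof}

By Lemma \ref{lem:var}, we may take $L=4B^3$ when $\eta=\eta_n$, and $L=1$ when $\eta=4B^3\eta_n$. In both cases Lemmas \ref{lem:key} and \ref{lem:transfer} give
\begin{equation}
E(t^\top M^{-1}t)\le\sqrt{6L}\;b^{3/2},\qquad E(\tr M)\le\sqrt{2L}\,(ab+q\sqrt\eta).
\label{eq:moments}
\end{equation}

\section{Derivations for the upper bounds}
\label{app:upper}

Since $t_l$ is proportional to $\omega_lr_l$, definition \eqref{eq:est} gives
\begin{equation}
1-\frac{\hat r_j[P]}{r_j}=\frac{(P^{-1}t)_j}{(P^{-1})_{jj}\,t_j},
\qquad\text{where}\qquad
\frac1{(P^{-1})_{jj}}=\min_{v:\,v_j=1}v^\top Pv\le P_{jj}.
\label{eq:error}
\end{equation}

\begin{proof}[Upper bounds in Theorem \ref{thm:main}]
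The first step is a weighted form of a familiar leave-one-out argument for kernel methods \citep[see][]{Zhang2003}. Take $P=M+\Delta$ and $u=P^{-1}t$. We have $P_{jj}\le2\Delta_{jj}$, $\tr\Delta=2\tr M$, $u^\top\Delta u\le u^\top Pu=t^\top P^{-1}t$ and $t_j\ge1/(b\sqrt q)$. By \eqref{eq:error} and Cauchy--Schwarz,
\begin{equation}
\frac1q\sum_j\Big|\frac{\hat r_j}{r_j}-1\Big|\le\frac{2b}{\sqrt q}\sum_j\Delta_{jj}|u_j|
\le b\,\sqrt{\frac{8\tr M}{q}}\;\sqrt{t^\top P^{-1}t}.
\label{eq:loo}
\end{equation}
Now use $P^{-1}\preceq M^{-1}$, take expectations, and apply Cauchy--Schwarz and \eqref{eq:moments}:
\[
\mathcal R\le6\,b^{7/4}\sqrt{L\,(ab/q+\sqrt\eta)}.
\]
For equal weights, $\eta_n^{1/4}$ equals $(nm)^{-1/4}+(nkm^2)^{-1/8}$ up to absolute factors, so the choice $\eta=\eta_n$ proves (i). The estimator $\hat r_j=0$ has risk one, and the upper bound in (ii) follows. For (iii), the limit exists because $\mathcal R^*$ is nonincreasing in $n$. The choice $\eta=4B^3\eta_n$, $L=1$ shows that it is at most $\min(1,6b^{9/4}\sqrt{a/q})$.
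\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:robust}]
(i) The responses follow the original model with $f_j\theta_j$ in place of $\theta_j$. So \eqref{eq:moments} holds for $t'=(f_jt_j)_j$, with $b^2$ in place of $b$. Write $t=t'/\bar f+t''$, where $|t''|^2\le b^2q^{-1}\sum_j(f_j/\bar f-1)^2$. Since $P\succeq M$ and $P\succeq q^{-1}(\tr M)I$,
\[
\sqrt{t^\top P^{-1}t}\le b\sqrt{(t')^\top M^{-1}t'}+|t''|\sqrt{q/\tr M}.
\]
Insert this in \eqref{eq:loo} and take expectations.

(ii) Here $\|\phi\|\le1$ and $0\le W\le2$, so Lemma \ref{lem:var} holds with $B=2b$. It suffices to prove \eqref{eq:key} with other constants. We have $W=\Phi^*J\Phi$ with $J=\mathrm{diag}(1,-I)$, so the argument of Lemma \ref{lem:key} gives $\tr G^{1/2}\le2b$, and hence $G\preceq2b\,G^{1/2}$. The proof of \eqref{eq:K} is unchanged.

Fix $v$, and put $T=t^\top v$ and $\bar W=\iint W\,d\mu\,d\mu$. The function $Fv-T$ has mean zero, so $\langle Fv-T,W(Fv-T)\rangle\le0$. Expanding,
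\[
\bar WT^2\le2|T|\,\|WFv\|-v^\top Kv\le\tfrac12\bar WT^2+2\,v^\top Gv/\bar W+v^\top|K|v .
\]
As $\bar W\ge1/a$, this yields $tt^\top\preceq CG^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ci}(i)]
By \eqref{eq:error}, Cauchy--Schwarz and $t_0^2\ge1/(2b^2)$,
\[
(\hat r_0/r_0-1)^2\le2b^2\,\frac{t^\top M^{-1}t}{(M^{-1})_{00}}.
\]
By \eqref{eq:moments} with $L=4B^3$, $E(t^\top M^{-1}t)\le5a^{3/2}b^3$. Markov's inequality proves validity.

Let $\beta$ attain $\delta_\Gamma$, and set $v_0=1$ and $v_j=-\sqrt k\,\beta_j\theta_0/\theta_j$. Then $|v|^2\le2b^4\Gamma^2$ and $v^\top Gv=\|WFv\|^2=\theta_0^2\delta_\Gamma^2/2$. By \eqref{eq:error} and Lemma \ref{lem:transfer},
\[
E\frac1{(M^{-1})_{00}}\le\sqrt{2L}\;v^\top G_\eta^{1/2}v\le\sqrt{2L}\,\Big(|v|\sqrt{v^\top Gv}+\sqrt{\eta_n}\,|v|^2\Big)\le C\big(\Gamma\delta_\Gamma+\Gamma^2\sqrt{\eta_n}\big).
\]
The claim follows from Jensen's inequality and $\eta_n\le2(nm^2)^{-1/2}$.
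\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(i)]
By \eqref{eq:key}, $t$ is orthogonal to the kernel of $G$, so $t=Gu$ for some $u$. Here $\eta_n$ has exact order $n^{-1/2}$ and $\hat G-G=O_P(n^{-1/2})$. Since $\|S^{-1}\hat G\|\le1$,
\[
|S^{-1}t|\le|u|+|(\hat G-G)u|/\eta_n=O_P(1).
\]
The span condition provides $v$ with $v_0=1$ and $Gv=0$. By Lemma \ref{lem:transfer}, $E\{1/(S^{-1})_{00}\}\le v^\top E(S)v\le2L\eta_n|v|^2$. Substitute both bounds in \eqref{eq:error}.
\end{proof}

\section{Two families of assortative block models}
\label{app:families}

Fix
\[
\gamma=\frac{\min(a,2)-1}{40},\qquad\rho=1+10\gamma,\qquad\kappa=\frac{1-1/b}{4}.
\]
Since $\gamma\le1/40$,
\begin{equation}
\frac1\rho+2\gamma\le1,\qquad\rho(1-\gamma)^2-5\gamma\ge1,\qquad\rho(1+\gamma)^2+4\gamma+2\gamma a\le1+17\gamma+2\gamma a\le a .
\label{eq:const}
\end{equation}
Write $u\otimes u$ for the kernel $u(x)u(x')$. Suppose that $W=\sum_ic_i\,u_i\otimes u_i$ with $c_i>0$, and that $1=\sum_i\beta_iu_i$. Call $\sum_i\beta_i^2/c_i$ the cost of this representation. If the cost is at most one, Cauchy--Schwarz gives $(\int g\,d\mu)^2\le\langle g,Wg\rangle$ for all $g$. Then $W-1$ is positive semidefinite, and on a finite type space it has the form required in (A1).

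We specify prevalences through $r_j=\theta_jm_j/(Np)$. Within each family, $Np$ is fixed and large enough that $\sum_jr_jg_j\le1$, so the groups can be disjoint. All the $\theta_j$ below lie in $[1-\kappa,1/(1-\kappa)]$, so (A2) holds.

\paragraph{Family I.} Types $(l,s)$ are uniform on $\{0,\dots,k\}\times\{\pm1\}$, and $1_j$ is the indicator of $l=j$. Let $\tau=\gamma\min(1,\sqrt{a/q})$. For $\sigma\in\{\pm1\}^q$, put $d=1+\tau s$, $z=s-\kappa\sigma_l$ and $d_j=1+\tau\kappa\sigma_j$, and define
\[
W=\rho\,d\otimes d+\gamma\,z\otimes z+\gamma a\sum_jd_j\,1_j\otimes1_j,\qquad
g_j=q\,1_j\,(1+\kappa\sigma_js),\qquad\theta_j=\frac1{d_j}.
\]
By \eqref{eq:const}, $1\le W\le a$. The representation $1=d-\tau z-\tau\kappa\sum_j\sigma_j1_j$ has cost
\[
\frac1\rho+\frac{\tau^2}\gamma+\frac{\tau^2\kappa^2}{\gamma a}\sum_j\frac1{d_j}\le\frac1\rho+2\gamma\le1 ,
\]
so (A1) holds. The average of the $g_j$ is at most $1+\kappa\le b$, so (A3) holds with equal weights. Since $\langle d,g_j\rangle=d_j$ and $\langle z,g_j\rangle=0$,
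\begin{equation}
y_j=\rho d+\gamma a\,1_j .
\label{eq:famI}
\end{equation}

\paragraph{Family II.} Types $(s,w)$ are uniform on $\{\pm1\}^2$. For $0<\varepsilon\le\gamma$, put $\tau=\sqrt{\gamma\varepsilon}$, $d=1+\tau s$ and $z=s-w$. For $\sigma\in\{-1,0,1\}^q$, define
\[
W=\rho\,d\otimes d+\gamma\,z\otimes z+\varepsilon\,w\otimes w,\qquad
\theta_j=1-\tau\kappa\sigma_j,\qquad g_j=1+\frac{\kappa\sigma_j(s+w)}{\theta_j}.
\]
Again $1\le W\le a$. The representation $1=d-\tau z-\tau w$ has cost $1/\rho+\varepsilon+\gamma\le1$, so (A1) holds. Since $|g_j-1|\le8\kappa/3\le\min(1,b-1)$, the $g_j$ are densities and (A3) holds for any weights. From $\theta_j\langle d,g_j\rangle=1$, $\langle z,g_j\rangle=0$ and $\theta_j\langle w,g_j\rangle=\kappa\sigma_j$, we get
\begin{equation}
y_j=\rho d+\varepsilon\kappa\sigma_jw .
\label{eq:famII}
\end{equation}
Thus a change of order $\sqrt\varepsilon$ in a group's size changes its mean responses only by order $\varepsilon$.

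\section{Derivations for the lower bounds}
\label{app:lower}

We use the methods of Le Cam and Assouad \citep[Chapter 2]{Tsybakov2009}. For discrete laws $Q,Q'$, let $\Hel^2=\sum(\sqrt Q-\sqrt{Q'})^2$. Then $\TV\le\Hel$, $\Hel^2\le\chi^2$, and $\Hel^2$ is subadditive over products. For Poisson laws with means $\lambda,\lambda'$ we have $\Hel^2\le(\sqrt\lambda-\sqrt{\lambda'})^2$.

Suppose that two models share $(r_l)_{l\ne j}$, and that their values $r,r'$ of $r_j$ have ratio $(1+\tau\kappa)/(1-\tau\kappa)$. For every number $x$,
\[
|x/r-1|+|x/r'-1|\ge|r-r'|/\max(r,r')\ge\tau\kappa.
\]
Hence the two expected relative errors of any $\hat r_j$ sum to at least $\tau\kappa(1-\TV)$. Now consider a family indexed by $\sigma\in\{\pm1\}^q$ in which flipping any $\sigma_j$ produces such a pair, with $\TV\le1/2$. Averaging over $\sigma$ and $j$ gives
\begin{equation}
\mathcal R^*\ge\tau\kappa/4 .
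\label{eq:assouad}
\end{equation}

\begin{proof}[Lower bounds in Theorem \ref{thm:main}]
By \eqref{eq:famI}, the law of the responses in Family I does not depend on $\sigma$. So \eqref{eq:assouad} gives $\mathcal R^*\ge(\gamma\kappa/4)\min(1,\sqrt{a/q})$ for all $n$. This yields the term $k^{-1/2}$ in (ii). It also yields (iii), since $\gamma=1/40$ when $a\ge2$.

For the remaining terms, take Family II with $\sigma\in\{\pm1\}^q$ and $m_j=m$, and flip $\sigma_j$. Consider one respondent and reveal $s$, which can only increase the Hellinger distance. Put
\[
\lambda=m\rho d,\qquad\nu=\frac{\varepsilon\kappa}{\rho d},\qquad\xi=\lambda\nu^2\le m\varepsilon^2\le1 .
\]
By \eqref{eq:famII}, given $(s,w)$ the counts are independent with $Y_l\sim\Poi(\lambda(1+\nu\sigma_lw))$. The flip does not change the law of $(s,Y_{-j})$, where $Y_{-j}=(Y_l)_{l\ne j}$.

Let $\zeta=E(w\mid s,Y_{-j})$, and let $Q_\pm$ be the laws of $Y_{-j}$ given $s$ and $w=\pm1$. Then
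\[
E(\zeta^2\mid s)=\sum\frac{(Q_+-Q_-)^2}{2(Q_++Q_-)}\le\Hel^2(Q_+,Q_-)\le k\lambda\big(\sqrt{1+\nu}-\sqrt{1-\nu}\big)^2\le2k\xi .
\]
Given $(s,Y_{-j})$, the count $Y_j$ is a mixture of $\Poi(\lambda(1\pm\nu\sigma_j))$ with weights $(1\pm\zeta)/2$. Under $\Poi(\lambda)$, the likelihood ratios of $\Poi(\lambda(1+x))$ and $\Poi(\lambda(1+x'))$ have expected product $e^{\lambda xx'}$. For either sign of $\sigma_j$, the $\chi^2$ divergence of the mixture from $\Poi(\lambda)$ is therefore
\begin{equation}
\cosh\xi-1+\zeta^2\sinh\xi\le\xi^2+2\zeta^2\xi .
\label{eq:chi}
\end{equation}
By the triangle inequality, the squared Hellinger distance between the two mixtures is at most four times this bound. Averaging over $(s,Y_{-j})$, using $\zeta^2\le1$, and summing over respondents,
\[
\TV^2\le20\,nm\varepsilon^2\min(1,km\varepsilon^2).
\]
Choose $\varepsilon=\gamma\min(1,\eta_n^{1/2})$. Then $\varepsilon^2\le2\gamma^2/(nm)$ or $\varepsilon^2\le2\gamma^2/(m\sqrt{nq})$. In the first case $\TV^2\le40\gamma^2$, and in the second $\TV^2\le80\gamma^4$. Both bounds are below $1/4$. Since $\tau=\gamma\min(1,\eta_n^{1/4})$, inequality \eqref{eq:assouad} gives $\mathcal R^*\ge c\min(1,\eta_n^{1/4})$. Together with Family I, this proves (ii).
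\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:needed}]
For the first case, use the groups of Family II with $\varepsilon=\tau=\gamma$, but take $W=\rho\,d\otimes d$. This kernel is positive semidefinite with $1\le W\le a$, and $y_j=\rho d$ for every $\sigma$. Apply \eqref{eq:assouad}.

For the second, let the types be $\{-1,0,1\}$, with mass $1/(4n)$ on each of $\pm1$. Let $W(x,x')=1+\gamma(1+\kappa x)(1+\kappa x')$, which satisfies (A1). Place group $j$ entirely in type $\sigma_j$, and set $\tau=\gamma/(1+\gamma)$ and $\theta_j=1/(1+\tau\kappa\sigma_j)$. Then $y_j(0)=1+\gamma$ for every $\sigma$. All respondents have type $0$ with probability at least $1/2$, so $\TV\le1/2$ and \eqref{eq:assouad} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ci}(ii)]
Consider two models of Family II with $\sigma_1=\dots=\sigma_k=0$, different values of $\sigma_0$, and $\TV\le1/4$. Let $r,r'$ be their values of $r_0$. Under the first model, a valid pair covers both $r$ and $r'$ with probability at least $1-2\alpha-\TV\ge1/4$. On that event $\hat h\ge|r-r'|/(r+r')\ge\tau\kappa/2$. So $E(\hat h)\ge\kappa\sqrt{\gamma\varepsilon}/8$ in the first model. We apply this twice.

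First compare $\sigma_0=0$ with $\sigma_0=1$. The first model has $\delta_1=0$, as $\beta_j=1/k$ shows. The probes carry no information on $w$, so \eqref{eq:chi} holds with $\zeta=0$ and gives $\TV^2\le nm^2\varepsilon^4$. Take $\varepsilon=\gamma\min\{1,(nm^2)^{-1/4}\}$.

Next, if $\delta>0$, compare $\sigma_0=-1$ with $\sigma_0=1$, taking $\varepsilon=\gamma\min(1,\delta)$. Replacing $w$ by $-w$ in \eqref{eq:famII} shows that $\TV=0$. In the first model $\theta_0>1$, and $\beta_j=1/(k\theta_0)$ shows that $\delta_1\le\varepsilon\kappa\le\delta$. The larger of the two resulting bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(ii)]
Take the network and the group $j=0$ from Family II, with $\varepsilon=\tau=\gamma$ and $\sigma_0=\pm1$. For $j\ge1$ put $\theta_j=1$ and $g_j=1+(-1)^j\kappa(s+w)$. Both models lie in $\mathcal M$, the probe densities average to one, and $g_0$ is a linear combination of $g_1$ and $g_2$.

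The probes have equal sizes, so both degree estimates equal $\sum_{j\ge1}Y_{ij}/(kr_1)$. Given the type, $\sum_{j\ge1}Y_{ij}$ is $\Poi(km_0\rho d)$, and $Y_{i0}$ is independent of it with law $\Poi(m_0(\rho d+\gamma\kappa\sigma_0w))$. The sign $w$ is symmetric and independent of $d$, so the law of $(Y_{i0},\hat D_i)_{i\le n}$ is the same for both values of $\sigma_0$. The two values of $r_0$ have ratio $(1+\gamma\kappa)/(1-\gamma\kappa)$. Every two-step estimator therefore has expected relative error at least $\gamma\kappa/2$ in one of the two models.
\end{proof}

\end{document}
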